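\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathds{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\pagestyle{plain}

\title{On a Simple Analysis of Low-Complexity Fair Learning for Combinatorial Multi-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combinatorial multi-armed bandit with fairness constraints, a learner repeatedly pulls a feasible subset of arms and seeks a large total reward while owing every arm a prescribed average reward. The Low-Complexity Fair Learning (LCFL) algorithm of Wu, Ji, and Li avoids searching all feasible subsets by comparing its previous choice with $M$ random ones. They bound its regret and show that its cumulative fairness violation eventually vanishes. We give a short, self-contained proof of both guarantees, including their explicit constants. It rests on a one-step recursion for the weight that LCFL loses by not searching exhaustively. The mean of this recursion controls the regret, because an Upper Confidence Bound estimate has only logarithmic total variation. Its exponential moment controls the fairness violation. The only concentration result used is Hoeffding's inequality, and both bounds come out sharper than the original ones.
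\end{abstract}

\section{Introduction}
Combinatorial Multi-Armed Bandit (CMAB) with fairness constraints models, for example, a wireless scheduler that must learn the quality of interfering links while giving each a minimum throughput. The pessimistic-optimistic algorithm \cite{li2019,liu2021} weights every arm by a virtual queue-length plus a multiple of its Upper Confidence Bound (UCB) estimate, and pulls the heaviest feasible subset. There may be exponentially many subsets to search. Wu, Ji, and Li \cite{wu2025} therefore proposed the LCFL algorithm, which replaces the search by the pick-and-compare (PC) step of Tassiulas \cite{tassiulas1998}. Their main result consists of a regret bound \cite[Proposition 1]{wu2025} and an explicit round after which the cumulative fairness violation is zero \cite[Proposition 2]{wu2025}.

The proof in \cite{wu2025}, the only one we know of, treats these two guarantees separately. For regret, it cuts time at the random rounds in which a heaviest subset is picked. It bounds the mean, the second moment, and the expected maximum of the interval lengths, and follows two different optimal subsets through each interval. For fairness, it uses a look-back window, a third optimal subset, and a drift lemma from \cite{liu2021} of the type due to Hajek \cite{hajek1982}. We instead follow a single number, the gap between the largest weight and the selected weight, from one round to the next.

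Tracking this gap is a classical idea in scheduling. It appears in the stability proof of \cite{tassiulas1998}, and additive bounds on it underlie the analyses of approximate max-weight policies in \cite{shah2002,giaccone2003,jhunjhunwala2020}. PC was combined with UCB estimates, without fairness constraints, in \cite{kang2021,park2023}. Our quadratic drift computation and our bound on the estimation error are the standard ones \cite{auer2002,li2019,wu2025}, and bounding a queue by induction on an exponential potential is Hajek's method \cite{hajek1982}. What this paper adds is the following.

$\bullet$ We bound the cumulative gap by the total variation of the weights (cf. Lemma \ref{lem:gap}), and observe that a UCB estimate has total variation $O(\log T)$ on every sample path (cf. Lemma \ref{lem:var}). This gives the regret bound with no decomposition of time (cf. Proposition \ref{prop:regret}).

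$\bullet$ We obtain fairness from the same recursion and the same drift inequality. The potential $(x-1)e^x$ separates the gap from the queue-lengths, so no window, threshold, or external drift lemma is needed (cf. Proposition \ref{prop:fair}).

$\bullet$ We check that our bounds imply those of \cite{wu2025} with their stated constants (cf. Corollaries \ref{cor:regret} and \ref{cor:fair}).

\emph{Note on Notation}: Vectors are bold, and their quotients and square roots are taken entrywise. We write $\ip{\cdot}{\cdot}$ for the inner product, $\|\cdot\|_1$ and $\|\cdot\|$ for the $l_1$ and $l_2$ norms, $(x)^+$ for $\max\{x,0\}$, and $\log^+x$ for $(\log x)^+$. Logarithms are natural.

\section{System Model}
We use the model of \cite{wu2025}. There are $N$ arms and a known family $\mc{S}\subseteq\{0,1\}^N$ of feasible subsets, the largest of which has $S_{\max}$ arms. In round $t=0,1,\ldots$, the learner selects $\wh{\mb{S}}(t)\in\mc{S}$, and then receives and observes the reward $X_n(t)$ of every arm with $\wh{S}_n(t)=1$. The reward vectors are independent and identically distributed (i.i.d.) over rounds, and $X_n(t)$ is Bernoulli with unknown mean $\mu_n\in(0,1]$. The smallest and largest means are $\mu_{\min}$ and $\mu_{\max}$.

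Arm $n$ is owed an average reward $\lambda_n>0$. Given a slack $\delta>0$, the benchmark $\mb{s}^*$ maximizes $\ip{\bs{\mu}}{\mb{s}}$ over the convex hull of $\mc{S}$ subject to
\begin{align}
\label{eq:slack}
\mu_ns_n\geq\lambda_n+\delta,\quad\forall n.
\end{align}
These constraints are assumed feasible, so $\lambda_n+\delta\leq1$. The cumulative regret and the cumulative fairness violation are
\begin{align*}
\Reg(T)&\triangleq\sum_{t=0}^{T-1}\bE\ip{\bs{\mu}}{\mb{s}^*-\wh{\mb{S}}(t)},\\
\mathrm{Vio}(T)&\triangleq\sum_{n=1}^N\bigg(\sum_{t=0}^{T-1}\big(\lambda_n-\bE[\wh{S}_n(t)X_n(t)]\big)\bigg)^+.
\end{align*}

\section{Algorithm Design}
This section recalls LCFL, which we leave unchanged. Its parameters are $\eta\geq0$, $\epsilon>0$, and $M\in\{1,\ldots,|\mc{S}|\}$. Let $H_n(t)$ count the pulls of arm $n$ before round $t$, and let $\ol{\mu}_n(t)$ be the average reward of those pulls. The UCB estimate is $w_n(t)\triangleq1$ if $H_n(t)=0$, and otherwise
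\begin{align}
\label{eq:ucb}
w_n(t)\triangleq\min\bigg\{\ol{\mu}_n(t)+\sqrt{\frac{3\log t}{2H_n(t)}},\,1\bigg\}.
\end{align}
The virtual queues start at $Q_n(0)=0$ and obey
\begin{align}
\label{eq:queue}
Q_n(t+1)=\big(Q_n(t)+\lambda_n+\epsilon-\wh{S}_n(t)X_n(t)\big)^+.
\end{align}
The weight vector is $\mb{W}(t)\triangleq\mb{Q}(t)+\eta\mb{w}(t)$.

\begin{algorithm}
\caption{The LCFL algorithm of \cite{wu2025}}
In round $t$, draw a uniformly random $M$-element subfamily $\mc{R}_M(t)$ of $\mc{S}$, independently of the past and of the rewards. Pull
\begin{align*}
\wh{\mb{S}}(t)\in\argmax_{\mb{S}\in\mc{R}_M(t)\cup\{\wh{\mb{S}}(t-1)\}}\ip{\mb{W}(t)}{\mb{S}}.
\end{align*}
The initial subset $\wh{\mb{S}}(-1)$ may be arbitrary or omitted.
\end{algorithm}

\section{Performance Analysis}
We first derive the gap recursion, and then apply it to regret and to fairness. Throughout, $\epsilon\leq\delta/2$. In particular, $\lambda_n+\epsilon\leq1$, so each queue moves by at most one per round. We write
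\begin{align*}
\alpha\triangleq\frac{M}{|\mc{S}|},\quad C_2\triangleq\frac{1-\alpha}{\alpha},\quad\zeta\triangleq\frac{N}{\mu_{\min}},\quad K\triangleq N(1+\eta).
\end{align*}
The \emph{gap} and the \emph{weight change} in round $t$ are
\begin{align*}
G(t)&\triangleq\max_{\mb{S}\in\mc{S}}\ip{\mb{W}(t)}{\mb{S}-\wh{\mb{S}}(t)}\geq0,\\
d(t)&\triangleq\|\mb{W}(t)-\mb{W}(t-1)\|_1\leq K,
\end{align*}
where $\mb{W}(-1)\triangleq\mb{0}$. We also set $G(-1)\triangleq0$.

\begin{lemma}
\label{lem:gap}
For each $t\geq0$, there is a Bernoulli variable $I(t)$ with mean $1-\alpha$, independent of $(G(t-1),d(t))$, such that
\begin{align}
\label{eq:rec}
G(t)\leq I(t)\big(G(t-1)+d(t)\big).
\end{align}
Consequently, $\sum_{t<T}\bE[G(t)]\leq C_2\sum_{t<T}\bE[d(t)]$.
\end{lemma}
\begin{IEEEproof}
Let $\mb{S}^\dagger$ be the first maximizer of $\ip{\mb{W}(t)}{\mb{S}}$ in a fixed ordering of $\mc{S}$, and let $I(t)$ indicate that $\mb{S}^\dagger\notin\mc{R}_M(t)$. The rounds before $t$ determine $\mb{S}^\dagger$, $G(t-1)$, and $d(t)$. Given these rounds, $I(t)$ has mean $1-\alpha$, which proves the independence.

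If $I(t)=0$, then $G(t)=0$. In any case, for $t\geq1$ the comparison with the previous subset gives
\begin{align*}
G(t)&\leq\ip{\mb{W}(t)}{\mb{S}^\dagger-\wh{\mb{S}}(t-1)}\\
&\leq\ip{\mb{W}(t-1)}{\mb{S}^\dagger-\wh{\mb{S}}(t-1)}+d(t)\\
&\leq G(t-1)+d(t),
\end{align*}
while $G(0)\leq\|\mb{W}(0)\|_1=d(0)$. This proves \eqref{eq:rec}. Taking expectations, summing, and using $G\geq0$, we get
\begin{align*}
\sum_{t<T}\bE[G(t)]\leq(1-\alpha)\sum_{t<T}\big(\bE[G(t)]+\bE[d(t)]\big),
\end{align*}
which rearranges to the second claim.
\end{IEEEproof}

The cost of PC is thus governed by how far the weights travel. The UCB estimates travel very little.

\begin{lemma}
\label{lem:var}
On every sample path, for every $T\geq1$,
\begin{align*}
\sum_{t<T}d(t)\leq NT+\eta N(3+2\log T).
\end{align*}
\end{lemma}
\begin{IEEEproof}
The product $H_n(t)w_n(t)$ never decreases, since it starts at zero and for $t\geq1$ equals
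\begin{align*}
\min\bigg\{\sum_{\tau<t}\wh{S}_n(\tau)X_n(\tau)+\sqrt{\tfrac32H_n(t)\log t},\ H_n(t)\bigg\}.
\end{align*}
The estimate $w_n$ can fall only when arm $n$ is pulled. At the $h$-th pull we have $hw_n(t+1)\geq(h-1)w_n(t)$, so it falls by at most $1/h$. Its falls up to round $T-1$ therefore total at most $1+\log T$. Its rises total no more than its falls, because $w_n(T-1)\leq1=w_n(0)$. Hence the estimates contribute at most $2\eta N(1+\log T)$ to $\sum_{t=1}^{T-1}d(t)$. The queues contribute at most $NT$, and $d(0)=\eta N$.
\end{IEEEproof}

The gap enters both guarantees through the usual quadratic drift. Let $V(t)\triangleq\|\mb{Q}(t)/\sqrt{\bs{\mu}}\|$. Let $\bE_t$ denote expectation given the history up to and including the choice of $\wh{\mb{S}}(t)$.

\begin{lemma}
\label{lem:drift}
For each $t\geq0$,
\begin{align*}
\bE_t[V^2(t+1)]-V^2(t)\leq{}&\zeta-\delta V(t)+2G(t)\\
&-2\eta\ip{\mb{w}(t)}{\mb{s}^*-\wh{\mb{S}}(t)}.
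\end{align*}
\end{lemma}
\begin{IEEEproof}
We omit the index $t$. By squaring \eqref{eq:queue}, and then using \eqref{eq:slack} and $\epsilon\leq\delta/2$, the left side is at most
\begin{align*}
&\zeta+2\sum_nQ_n\Big(\frac{\lambda_n+\epsilon}{\mu_n}-\wh{S}_n\Big)\\
&\qquad\leq\zeta-\delta\sum_n\frac{Q_n}{\mu_n}+2\ip{\mb{Q}}{\mb{s}^*-\wh{\mb{S}}}.
\end{align*}
Now $\sum_nQ_n/\mu_n\geq V$ and $\mb{Q}=\mb{W}-\eta\mb{w}$. Finally, $\ip{\mb{W}}{\mb{s}^*-\wh{\mb{S}}}\leq G$, as $\mb{s}^*$ lies in the convex hull of $\mc{S}$.
\end{IEEEproof}

Summing this inequality over rounds and adding the estimation error gives the regret bound (see Appendix \ref{app:regret}).

\begin{proposition}
\label{prop:regret}
[Cumulative Regret] If $\epsilon\leq\delta/2$ and $\eta>0$, then for every $T\geq1$ the LCFL algorithm satisfies
\begin{align*}
\Reg(T)\leq{}&\frac{NT}{2\eta\mu_{\min}}+2\sqrt{6NS_{\max}T\log T}\\
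&+N\Big(1+\frac{\pi^2}{3}\Big)+C_2N\Big(\frac{T}{\eta}+3+2\log T\Big).
\end{align*}
\end{proposition}

A term-by-term comparison (see Appendix \ref{app:cor}) recovers \cite[Proposition 1]{wu2025}.

\begin{corollary}
\label{cor:regret}
Let $C_1\triangleq(\alpha^2-3\alpha+2)/\alpha^2$ and $C_3\triangleq-\log(1-\alpha)$, with $1/C_3=0$ if $\alpha=1$. If $\epsilon\leq\delta/2$, then $\Reg(T)$ is at most the minimum of $S_{\max}\mu_{\max}T$ and
\begin{align}
\label{eq:old}
&\frac{NT}{\eta\mu_{\min}}+2\sqrt{6NS_{\max}T\log T}+N\Big(1+\frac{5\pi^2}{12}\Big)\nonumber\\
&+\frac{2C_1NT}{\eta}+C_2N\Big(1+\frac{\pi^2}{6}\Big)\nonumber\\
&+\frac{1+\log T}{C_3}\bigg(N\log^+\frac{S_{\max}T}{N}+\frac{\sqrt{6NS_{\max}T\log T}}{2}\bigg).
\end{align}
\end{corollary}

\begin{remark}
The bound is printed in \cite{wu2025} with $\log$ in place of $\log^+$. The two agree when $S_{\max}T\geq N$. For shorter horizons, the printed form can fail. Take $T=M=1$, let $\mc{S}$ consist of $N=100$ singletons, and let $\mu_n=1$ and $\lambda_n=\delta=1/200$. The regret is zero, but the untruncated expression is negative for large $\eta$.
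\end{remark}

For fairness, we need the queues to be small in every round, not just on average over rounds. We therefore take an exponential moment of \eqref{eq:rec}.

\begin{lemma}
\label{lem:mgf}
Let $Z(t)\triangleq1+G(t)/K$ and $r\triangleq3\alpha/4$. Then $\bE[e^{rZ(t)}]\leq4$ for all $t\geq-1$.
\end{lemma}
\begin{IEEEproof}
The claim holds for $Z(-1)=1$. Since $d(t)\leq K$, \eqref{eq:rec} gives $Z(t)\leq1+I(t)Z(t-1)$. By induction,
\begin{align*}
\bE[e^{rZ(t)}]\leq e^r\big(\alpha+4(1-\alpha)\big)=4e^r(1-r)\leq4.
\end{align*}
\end{IEEEproof}

Lemmas \ref{lem:drift} and \ref{lem:mgf} give the second guarantee (see Appendix \ref{app:fair}).

\begin{proposition}
\label{prop:fair}
[Zero Cumulative Fairness Violations] If $\epsilon\leq\delta/2$, then for every $t\geq0$ the LCFL algorithm satisfies
\begin{align*}
\bE[V(t)]\leq g\triangleq\frac{16N}{\mu_{\min}\delta}+\frac{8N(1+\eta)}{\alpha\delta}.
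\end{align*}
Moreover, $\mathrm{Vio}(t)=0$ for all $t\geq g/\epsilon$.
\end{proposition}

Comparing constants (see Appendix \ref{app:cor}) recovers \cite[Proposition 2]{wu2025}, which is stated in terms of a window length $D\geq1$.

\begin{corollary}
\label{cor:fair}
Let $\gamma\triangleq1-(1-\alpha)^D$ and $\kappa\triangleq\gamma\delta+\gamma-1$, and suppose that $0<\epsilon\leq\kappa/2$. Let $\theta\triangleq3\kappa/(12\zeta^2+\kappa\zeta)$, $v_0\triangleq8/(\kappa\theta)$, and
\begin{align*}
g_0\triangleq\sqrt{N}\bigg(\frac{\log(v_0+1)}{\theta}+\zeta+\frac{2\zeta+8ND(1+\eta)}{\kappa}\bigg).
\end{align*}
Then $g_0\geq\sqrt{N}g$, and $\mathrm{Vio}(t)=0$ for all $t\geq g_0/\epsilon$.
\end{corollary}

\begin{remark}
The gap and the queue-lengths depend on the same random picks. An unconditional bound on the gap, such as \cite[Lemma 3]{wu2025}, therefore need not hold given the current state, which is how the drift computation in \cite{wu2025} uses it. Our proof needs no conditional bound. Inequality \eqref{eq:key} below separates the two quantities pointwise, before we average over the picks.
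\end{remark}

\begin{remark}
Table \ref{tab} compares the two analyses, with $N$ and $S_{\max}$ fixed in the order estimates. The PC overhead is the part of the regret bound that vanishes at $M=|\mc{S}|$. By Proposition \ref{prop:regret}, the choice $\eta=\sqrt{T}$ gives regret $O(\sqrt{T\log T}+\sqrt{T}/\alpha)$, which is linear in $|\mc{S}|/M$. For the same choice, \eqref{eq:old} is quadratic in $|\mc{S}|/M$.
\end{remark}

\begin{table}[h]
\footnotesize
\renewcommand\arraystretch{1.6}
\centering
\begin{tabular}{|l|c|c|}
\hline
&Analysis in \cite{wu2025}&This paper\\
\hline
PC overhead&$O\big(\frac{T}{\alpha^2\eta}+\frac{\sqrt{T}\log^{3/2}T}{\alpha}\big)$&$O\big(\frac{T}{\alpha\eta}+\frac{\log T}{\alpha}\big)$\\
\hline
Zero violation&$t\geq g_0/\epsilon$&$t\geq g/\epsilon$\\
\hline
Fairness condition&$\epsilon\leq\kappa/2$&$\epsilon\leq\delta/2$\\
\hline
\end{tabular}
\caption{Guarantees for LCFL, where $g\leq g_0/\sqrt{N}$ and $\kappa\leq\delta$}
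\label{tab}
\end{table}

\section{Conclusion}
We derived both guarantees of the LCFL algorithm from one fact: in each round, the gap to the heaviest subset is reset with probability at least $M/|\mc{S}|$, and otherwise grows by at most the change in the weights. Uniform sampling is used only in Lemma \ref{lem:gap}. The analysis therefore also covers any picking rule that, given the past, finds a heaviest subset with probability at least $\alpha$.

\appendices
\section{Proof of Proposition \ref{prop:regret}}
\label{app:regret}
Take expectations in Lemma \ref{lem:drift} and sum over $t<T$. Since $V(0)=0$ and $V\geq0$, Lemmas \ref{lem:gap} and \ref{lem:var} give
\begin{align}
\label{eq:opt}
&\sum_{t<T}\bE\ip{\mb{w}(t)}{\mb{s}^*-\wh{\mb{S}}(t)}\leq\frac{\zeta T}{2\eta}+\frac1\eta\sum_{t<T}\bE[G(t)]\nonumber\\
&\qquad\qquad\leq\frac{\zeta T}{2\eta}+C_2N\Big(\frac{T}{\eta}+3+2\log T\Big).
\end{align}
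The regret equals the left side of \eqref{eq:opt} plus $\sum_n\bE[A_n]$, where
\begin{align*}
A_n\triangleq\sum_{t<T}\big(w_n(t)-\mu_n\big)\big(\wh{S}_n(t)-s_n^*\big).
\end{align*}

Let $\mc{B}_n(t)$ be the event that $H_n(t)\geq1$ and $|\ol{\mu}_n(t)-\mu_n|>\sqrt{3\log t/(2H_n(t))}$. Hoeffding's inequality \cite{hoeffding1963} states that the average of $h$ i.i.d. variables in $[0,1]$ differs from its mean by more than $a\geq0$ with probability at most $2e^{-2ha^2}$. Each pull is decided before its reward is drawn, so the successive observations of arm $n$ (continued by fresh samples after the horizon) are i.i.d. A union bound over the values $1,\ldots,t$ of $H_n(t)$ gives $\Pr\{\mc{B}_n(t)\}\leq2/t^2$ for $t\geq1$. The event $\mc{B}_n(0)$ is empty.

On $\mc{B}_n(t)$, the $t$-th term of $A_n$ is at most one. Off $\mc{B}_n(t)$, we have $w_n(t)\geq\mu_n$, so the term is nonpositive unless arm $n$ is pulled. In that case it is at most one if $H_n(t)=0$, and at most $\sqrt{6\log T/H_n(t)}$ otherwise. Since $\sum_{h=1}^Hh^{-1/2}\leq2\sqrt{H}$,
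\begin{align*}
A_n\leq\sum_{t<T}\id_{\mc{B}_n(t)}+1+2\sqrt{6H_n(T)\log T}.
\end{align*}
By $\sum_nH_n(T)\leq S_{\max}T$ and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_n\bE[A_n]\leq N\Big(\frac{\pi^2}{3}+1\Big)+2\sqrt{6NS_{\max}T\log T}.
\end{align*}
Adding this to \eqref{eq:opt} completes the proof.

\section{Proof of Proposition \ref{prop:fair}}
\label{app:fair}
Let $\beta\triangleq2/g$, so that $\beta\zeta\leq\delta/8$, $\beta K\leq\alpha\delta/4$, and $\beta\delta\leq1/8$. Fix $t$, and write $x\triangleq\beta V(t)$, $y\triangleq\beta V(t+1)$, and $Z\triangleq Z(t)$. The last two terms in Lemma \ref{lem:drift} sum to at most $2G(t)+2\eta N\leq2KZ$. Also, $|V(t+1)-V(t)|\leq\sqrt{\zeta}$ by the triangle inequality. Hence
\begin{align}
\label{eq:first}
\bE_t[y^2-x^2]&\leq\beta\delta\Big(\frac18+\frac{\alpha Z}{2}-x\Big),\\
\label{eq:second}
(y-x)^2&\leq\frac{\beta\delta}{8}\leq\frac1{64}.
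\end{align}

Consider the potential $\varphi(v)\triangleq(v-1)e^v$. Its derivative is $ve^v$, so it is increasing and convex on $[0,\infty)$. For $v$ between $x$ and $y$, \eqref{eq:second} gives $0\leq v\leq x+\frac18$ and, as $e^{1/8}\leq\frac43$, also $|e^v-e^x|\leq\frac43e^x|v-x|$. Thus
\begin{align*}
\varphi(y)-\varphi(x)&=e^x\,\frac{y^2-x^2}{2}+\int_x^yv(e^v-e^x)\,dv\\
&\leq e^x\,\frac{y^2-x^2}{2}+\frac23e^x\Big(x+\frac18\Big)(y-x)^2.
\end{align*}
Insert \eqref{eq:first} and \eqref{eq:second}, and put $c\triangleq\beta\delta/12\in(0,1)$. Recalling that $r=3\alpha/4$, we obtain
\begin{align}
\label{eq:key}
\bE_t[\varphi(y)]-\varphi(x)&\leq ce^x\big(\tfrac34+3\alpha Z-6x\big)+ce^x\big(x+\tfrac18\big)\nonumber\\
&\leq-c\varphi(x)+4ce^x(rZ-x)\nonumber\\
&\leq-c\varphi(x)+4ce^{rZ-1},
\end{align}
where the last step is $u\leq e^{u-1}$ with $u=rZ-x$. By Lemma \ref{lem:mgf},
\begin{align*}
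\bE[\varphi(\beta V(t+1))]\leq(1-c)\,\bE[\varphi(\beta V(t))]+c\cdot\frac{16}{e}.
\end{align*}
Since $\varphi(\beta V(0))=-1$, induction and Jensen's inequality give
\begin{align*}
\varphi(\beta\bE[V(t)])\leq\bE[\varphi(\beta V(t))]\leq\frac{16}{e}<e^2=\varphi(2).
\end{align*}
Therefore $\bE[V(t)]\leq2/\beta=g$.

Finally, dropping the positive part in \eqref{eq:queue}, summing, and using $Q_n(t)\leq V(t)$, we have for every $n$
\begin{align*}
\sum_{\tau<t}\big(\lambda_n-\bE[\wh{S}_n(\tau)X_n(\tau)]\big)\leq\bE[Q_n(t)]-\epsilon t\leq g-\epsilon t.
\end{align*}
This is nonpositive for $t\geq g/\epsilon$.

\section{Proof of Corollaries \ref{cor:regret} and \ref{cor:fair}}
\label{app:cor}
\emph{Corollary \ref{cor:regret}.} The bound $S_{\max}\mu_{\max}T$ is immediate, and it is the only claim when $\eta=0$. Let $\eta>0$ and $\rho\triangleq S_{\max}T/N\leq T$. If $\rho\leq e$, then $\Reg(T)\leq eN$. This is less than the third term of \eqref{eq:old}, and the other terms are nonnegative.

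Let $\rho>e$. The first three terms in Proposition \ref{prop:regret} are at most the first three in \eqref{eq:old}. Since $C_1=C_2(2-\alpha)/\alpha\geq C_2$, the second line of \eqref{eq:old} is at least $C_2N(T/\eta+1)$. The inequality $-\log(1-\alpha)\leq\alpha/(1-\alpha)$ gives $1/C_3\geq C_2$. As $T\geq\rho>e$, the third line is
\begin{align*}
\frac{N(1+\log T)}{C_3}\Big(\log\rho+\sqrt{\tfrac32\rho\log T}\Big)\geq2C_2N(1+\log T).
\end{align*}
Together, these two lines cover the last term in Proposition \ref{prop:regret}.

\emph{Corollary \ref{cor:fair}.} Bernoulli's inequality gives $\gamma\leq\alpha D$, so $\kappa\leq\gamma\delta\leq\min\{1,\alpha D\}\delta$. In particular, $\epsilon\leq\delta/2$, and Proposition \ref{prop:fair} applies. Moreover,
\begin{align*}
\frac{2\zeta+8KD}{\kappa}\geq\frac{2\zeta}{\delta}+\frac{8K}{\alpha\delta}.
\end{align*}
Since $\zeta\geq1\geq\delta\geq\kappa$, the number $1/\theta=4\zeta^2/\kappa+\zeta/3$ is at least $4\zeta/\delta$ and at least $13/3$. Hence $v_0\geq104/3>e^{7/2}$, and $\log(v_0+1)/\theta\geq14\zeta/\delta$. Adding the two estimates gives $g_0\geq\sqrt{N}g$.

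\end{document}
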